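# Finding Stationary Points under Higher-Order Smoothness: Tight Quantum Lower Bounds across Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many first-order queries are needed to find an $\varepsilon$-stationary point of a smooth nonconvex function on $\mathbb R^d$. For objectives in $C^{1,1}\cap C^{p,1}$, Zhou, Sugiyama and Suzuki proved a randomized lower bound of $\Omega(\varepsilon^{-(\frac32+\frac1{2p})})$ when $d\gtrsim\varepsilon^{-(4+\frac2p)}$. We prove a lower bound that holds against quantum algorithms in every dimension above $\operatorname{polylog}(1/\varepsilon)$. It is
$$\Omega\big(\min\{d^{1/3}\varepsilon^{-3/2},\ \varepsilon^{-7/4}\}\big)\ \text{ for }p=2,\qquad \Omega_p\big(\min\{d^{1/2}\varepsilon^{-\frac{p+1}p},\ \varepsilon^{-(\frac32+\frac1{2p})}\}\big)\ \text{ for }p\ge3 .$$
The sufficient dimension drops from $\varepsilon^{-5}$ to $\varepsilon^{-3/4}$ for $p=2$, and from $\varepsilon^{-14/3}$ to $\varepsilon^{-2/3}$ for $p=3$.

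The bound extends to Hölder smoothness of any order $\nu>2$. For $2<\nu\le4$, a deterministic gradient-only method matches it up to a factor $\log^2(1/\varepsilon)$. In this range the quantum complexity is therefore determined jointly in dimension and accuracy. The main tool is a direct-product theorem for quantum matrix-vector queries, which we prove by harmonic analysis on the unitary group.

## 1 Introduction

A point with $\|\nabla f(x)\|\le\varepsilon$ is the usual target in smooth nonconvex optimization. The cost of reaching one depends on the regularity of $f$, on the dimension, and on the power of the algorithm.

Higher-order smoothness helps even when only values and gradients are available. With a Lipschitz gradient, the dimension-free rate is $\mathcal O(\varepsilon^{-7/4})$ under Lipschitz Hessians [LL23] and $\widetilde{\mathcal O}(\varepsilon^{-5/3})$ under Lipschitz third derivatives [CDHS17]. D. Zhou [Zho26] showed that these exponents are optimal for deterministic methods. Zhou, Sugiyama and Suzuki [ZSS26, Theorem 6.1] proved the randomized bound quoted in the abstract. Zhang et al. also obtained the randomized exponent $7/4$ [ZWZ+26a], and then $5/3$ for all $p\ge3$ [ZWZ+26b].

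These lower bounds use a dimension at least as large as the number of queries. Smaller dimensions admit faster methods, such as the $\widetilde{\mathcal O}(d+d^{1/3}\varepsilon^{-3/2})$ method of Adil et al. [ABSZ25] for $p=2$. Wu et al. [WZZ+26] give classical lower bounds for the related trade-off between gradient and Hessian queries. The following question is posed in [ZSS26, Section 7].

**Question 1 (Dimension).** *How does the optimal complexity depend jointly on $d$ and $\varepsilon$?*

Less is known about quantum queries. Zhang and Li [ZL23] proved a high-dimensional bound of $\Omega(\varepsilon^{-(p+1)/p})$. It holds even for $p$th-order oracles, so it does not capture the extra cost of first-order access. That cost comes from ill-conditioned quadratics. Childs [Chi26] and Augustino et al. [ACF+26] recently proved quantum matrix-vector lower bounds for a single quadratic problem over the reals. The nonconvex problem requires the costs of many such problems to add up, although they share one matrix and the oracle can verify their solutions.

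**Question 2 (Quantum access).** *Is there a range of dimensions in which superposition queries improve the first-order rate?*

We answer both questions for smoothness orders $2<\nu\le4$ and all $d\ge\operatorname{polylog}(1/\varepsilon)$, up to logarithmic factors.

### 1.1 Our Results

**Quantum lower bounds (results in Section 3).** Write $\nu=p+\beta$ and $\alpha=\min\{1-\frac2\nu,\frac12\}$. Our main result is the following.

**Theorem 1.1 (Informal; see Theorem 3.1).** *Let $\nu>2$ and $d\gtrsim\log^{1/\alpha}(1/\varepsilon)$. On $C^{1,1}\cap C^{p,\beta}$, every quantum algorithm with a value-and-gradient oracle of arbitrary precision needs*
$$\Omega\Big(\min\big\{d^{\alpha}\varepsilon^{-\frac{\nu}{\nu-1}},\ \varepsilon^{-\frac{3\nu-2}{2\nu-2}}\big\}\Big)$$
*queries to find an $\varepsilon$-stationary point.*

For $\beta=1$ the second term is the rate of [ZSS26]. Table 1 compares the dimensions at which that rate is reached.

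| $p$ | Lower bound | Deterministic [Zho26] | Randomized [ZSS26] | Quantum (Theorem 3.1) |
|---|---|---|---|---|
| $2$ | $\varepsilon^{-7/4}$ | $d\gtrsim\varepsilon^{-7/4}$ | $d\gtrsim\varepsilon^{-5}$ | $d\gtrsim\varepsilon^{-3/4}$ |
| $3$ | $\varepsilon^{-5/3}$ | $d\gtrsim\varepsilon^{-5/3}$ | $d\gtrsim\varepsilon^{-14/3}$ | $d\gtrsim\varepsilon^{-2/3}$ |
| $\ge4$ | $\varepsilon^{-(\frac32+\frac1{2p})}$ | $d\gtrsim\varepsilon^{-5/3}$ (rate $\varepsilon^{-5/3}$) | $d\gtrsim\varepsilon^{-(4+\frac2p)}$ | $d\gtrsim\varepsilon^{-(1-\frac1p)}$ |

*Table 1: Sufficient dimensions on $C^{1,1}\cap C^{p,1}$. Our thresholds for $p=2,3$ are optimal up to logarithms.*

**A matching algorithm (results in Section 4).**

**Theorem 1.2 (Informal; see Theorem 4.1).** *For $2<\nu\le4$, a deterministic gradient-only algorithm attains the rate of Theorem 1.1 up to a factor $\mathcal O(\log^2(1/\varepsilon))$.*

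The case $\nu=3$ is known [LL23, ABSZ25]. We give a proof for the whole range to show that the lower bound is tight. For Question 1, the two theorems give the joint rate. For Question 2, they exclude any polynomial quantum speedup.

**Techniques and their origins.** Chaining quadratic phases by flat gates with positive forcing follows [ZSS26, ZWZ+26a]. We arrange the phases in a binary tree so that they reuse the same coordinates. The quantum analysis uses hybrid arguments [BBBV97], as in [ZL23], and a measure-and-reprogram expansion [DFM20]. Low-rank structure of matrix-vector algorithms is also the starting point of [ACF+26].

Our transfer matrix is the projection between unitary groups studied by Neretin [Ner02] and Olshanski [Ols03]. The determinant weights in Lemma A.2 come from their work, and that lemma parallels the block decomposition of [KOV04]. We use this structure to prove a query bound with success probability $e^{-\Omega(N^2)}$ for $N$ linear systems sharing one matrix.

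## 2 Preliminaries

Vectors carry the Euclidean norm and tensors the operator norm. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. We identify $\mathbb C^k$ with $\mathbb R^{2k}$ when taking gradients. Constants $c,C$ depend only on $\nu$.

**Definition 2.1 (Function class).** Let $p\ge2$, $\beta\in(0,1]$ and $\nu=p+\beta$. The class $\mathcal F^{(d)}_\nu(\Delta,L_1,L_p)$ consists of the $C^p$ functions $f:\mathbb R^d\to[0,\infty)$ with
$$f(0)-\inf f\le\Delta,\qquad\|\nabla^2f\|\le L_1,\qquad\|\nabla^pf(x)-\nabla^pf(y)\|\le L_p\|x-y\|^\beta .$$
We allow $L_1=\infty$. The relevant scales are
$$\gamma=(L_p\varepsilon^{\nu-2})^{\frac1{\nu-1}},\qquad M_\varepsilon=\frac{\Delta\gamma}{\varepsilon^2},\qquad\kappa=\frac{L_1}{\gamma},\qquad\alpha=\min\Big\{1-\frac2\nu,\frac12\Big\}.$$

**Oracle model.** A quantum algorithm chooses a finite set $\mathcal X\subset\mathbb R^d$, a finite-dimensional workspace, and Borel maps $\mathsf A_X$ from $\mathbb R^{d+1}$ to unitaries on the workspace. It alternates fixed unitaries with calls to
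$$O_f=\sum_{X\in\mathcal X}|X\rangle\langle X|\otimes\mathsf A_X\big(f(X),\nabla f(X)\big),$$
and measures the first register to produce its output. This covers bit and phase oracles of any precision, with their inverses and controlled versions. Let $T^{\mathrm Q}_\varepsilon(\mathcal F)$ be the least number of calls that yields an $\varepsilon$-stationary point with probability $2/3$ for every $f\in\mathcal F$.

**Remark 2.2 (Exact classical algorithms).** We prove hardness at accuracy $2\varepsilon$ under one fixed distribution. This also covers the exact-real randomized algorithms of [ZSS26] at accuracy $\varepsilon$. Fix the seed. By Lusin's theorem, the Borel decision rules can be replaced by continuous ones that change the run with arbitrarily small probability. Runs on rounded responses then converge to the exact run as the rounding is refined. Each rounded algorithm belongs to our model.

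**Fact 2.3 (Hybrid bound [BBBV97]).** *Run an algorithm from one initial state with two sequences of objectives. Suppose that the two $i$th objectives agree near every point outside $\mathcal H_i$. Then the final states differ by at most $2\sum_i\|\Pi_{\mathcal H_i}\psi_{i}\|$. Here $\psi_i$ is the state of the second run just before call $i$, and $\Pi_{\mathcal H}$ projects onto query points in $\mathcal H$.*

**Fact 2.4 (Spherical caps).** *A ball of radius $s<1$ contains at most a fraction $\frac12s^{n-1}$ of the unit sphere in $\mathbb R^n$.*

## 3 Quantum First-Order Lower Bounds across Dimensions

In this section we construct the hard distribution and deduce the main theorem from five lemmas. Their proofs are in Appendix A.

**Theorem 3.1 (Quantum first-order lower bound).** *For every $\nu>2$ there are $c,C>0$ such that, if $M_\varepsilon\ge C$, $\kappa\ge C$ and $d\ge C\log^{1/\alpha}M_\varepsilon$, then*
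$$T^{\mathrm Q}_\varepsilon\big(\mathcal F^{(d)}_\nu(\Delta,L_1,L_p)\big)\ \ge\ c\,M_\varepsilon\min\Big\{\sqrt\kappa,\ d^{\alpha},\ M_\varepsilon^{\frac\alpha{1-\alpha}}\Big\}.$$
*The hard functions are $C^\infty$, and the bound also holds for exact-real randomized algorithms.*

For fixed finite $\Delta,L_1,L_p$, we have $\sqrt\kappa=o(M_\varepsilon^{\alpha/(1-\alpha)})$ as $\varepsilon\to0$. The third term is then inactive, which gives Theorem 1.1.

**Remark 3.2 (Comparison with [ZSS26]).** For $\beta=1$, small $\varepsilon$ and $d\ge\kappa^{1/\alpha}$, the bound is $c\Delta\sqrt{L_1\gamma}\,\varepsilon^{-2}$. This is their Theorem 6.1 with its full parameter dependence. For $L_1=\infty$ we obtain $\varepsilon^{-9/4}$ when $p=2$ and $\varepsilon^{-2-2/p}$ when $p\ge3$, in a dimension of the same order. Both exceed their Theorem 6.5.

### 3.1 The Transfer-Matrix Tree

#### 3.1.1 Scales and Phase Data

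Let $\zeta,\theta\in(0,1)$ be the numerical constants of Lemma 3.4, and put $\eta=\zeta/32$. For a large numerical constant $C_1$, take integers $t\ge2$, $N=2^h$ and $M=2^J$ with
$$C_1\max\{t^{(1-\alpha)/\alpha},\ \log M\}\le N\le M.\tag{1}$$
Note that $(1-\alpha)/\alpha=\max\{1,\frac2{\nu-2}\}$. Set $m=Nt$ and $\ell=8N$. There will be $M$ phases, grouped into *epochs* of $N$ phases that share one matrix.

Split $U\in\mathrm U(m)$ into blocks, with $U_{11}$ of size $N\times N$. For Haar $U$, almost surely no eigenvector vanishes on the first $N$ coordinates, so $U_{22}$ has spectral radius below one. Define the *transfer matrix*
$$\Theta(U)=U_{11}+U_{12}(I-U_{22})^{-1}U_{21}.$$
For every $x$ there is a $w$ with $U(x,w)=(\Theta x,w)$. Hence $\Theta\in\mathrm U(N)$.

For $z=(x,y,w)\in\mathbb C^N\times\mathbb C^N\times\mathbb C^{m-N}$ and $s\in[N]$, let
$$\xi_U(z)=U(\sqrt t\,x,\,tw)-(\sqrt t\,y,\,tw),\qquad q_U=\tfrac12\|\xi_U\|^2,$$
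$$\mathcal E_{U,s}(z)=q_U(z)+\tfrac12\|x-e_s\|^2+\tfrac{\eta^2}2\big(\|y\|^2+\|w\|^2\big).$$
Then $\|\nabla^2q_U\|\le4t^2$. Let $z_s=(x_s,y_s,w_s)$ minimize $\mathcal E_{U,s}$. Comparison with $z=0$ gives $\|y_s\|\le1/\eta$.

Fix a maximal $\eta$-separated subset $\mathcal N$ of the ball of radius $1/\eta$ in $\mathbb C^N$. The *center* $c_s(U)$ is a point of $\mathcal N$ nearest to $y_s$, with ties broken in a fixed order. Thus $\|c_s-y_s\|\le\eta$. Call $U$ *regular* if
$$\big\|[c_1,\dots,c_N]-\Theta(U)\big\|_*\le8\eta N.\tag2$$

#### 3.1.2 The Tree of Gates

Let $\chi$ be a smooth, radial, radially nonincreasing function that equals $1$ on the unit ball and $0$ outside radius $2$. For $k\in\mathbb R^\ell$ with $\|k\|=8$, put
$$V(u)=\sqrt{1+\|u\|^2},\qquad\Phi_k(u)=8+V(u)-V(u-k)\in[0,16].$$
Subtracting $\Phi_k$ from $V$ moves its minimizer to $k$.

Set $B_0=1+56\|\nabla\chi\|_\infty/\eta$ and $A_0=(B_0+1)/\eta^2$. Fix a smooth bounded $\phi:\mathbb R\to[0,H_0]$ whose derivative is compactly supported, lies in $[0,1]$, and equals $1$ on $[-A_0,A_0]$.

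Take a complete binary tree of height $J$. Its leaves are the phases, and its subtrees of height $h$ are the epochs. Draw the following data independently:

- for each epoch, a Haar matrix $U$ conditioned on being regular;
- for each internal node $a$, two *keys* $k_a,k_a'$, uniform on the sphere of radius $8$ in $\mathbb R^\ell$.

All leaves share the variable $z$. All nodes of height $j\ge1$ share two variables $u_j,v_j\in\mathbb R^\ell$. Define
$$R_j=(3/2)^j+2^j(3/4)^{|j-h|},\qquad H_j=2H_{j-1}+32R_j,\qquad\bar u_j=u_j/R_j,\qquad\bar v_j=v_j/R_j .$$

Each node $a$ has a *reward* $g_a$ and a *completion gate* $\omega_a$. If $a$ is the $s$th leaf of an epoch with matrix $U$, set
$$g_a=\phi(\operatorname{Re}\langle e_s,x\rangle),\qquad\omega_a=\chi\Big(\frac{y-c_s(U)}{2\eta}\Big).$$
If $a$ has height $j\ge1$ and children $a0,a1$, set
$$\chi_a=\chi(\bar u_j-k_a),\qquad\Lambda_a=\chi\big((\bar u_j-k_a)/2\big),\qquad\omega_a=\chi(\bar v_j-k_a'),$$
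$$\begin{aligned}g_a={}&(1-\chi_a)\,g_{a0}+\chi_a\big[H_{j-1}+g_{a1}+R_j\,\omega_{a1}\Phi_{k_a'}(\bar v_j)\big]\\&+R_j\big[\Lambda_a+(1-\Lambda_a)\,\omega_{a0}\big]\Phi_{k_a}(\bar u_j).\end{aligned}\tag3$$
By induction, $0\le g_a\le H_j$.

Completing the left child pulls $\bar u_j$ toward $k_a$. The factor $\Lambda_a$ keeps this force on while $\chi_a$ replaces the left child by the right one. Completing the right child then pulls $\bar v_j$ toward $k_a'$.

The matrices are switched in the same way. Let $\pi_1$ be a smooth radial map that is the identity on the unit ball, with $\|\pi_1(z)\|$ nondecreasing in $\|z\|$ and eventually constant. Put $\pi(z)=N\pi_1(z/N)$. At the root $a$ of an epoch with matrix $U$, let $Q_a=q_U\circ\pi$. Above the epochs, let $Q_a=(1-\chi_a)Q_{a0}+\chi_aQ_{a1}$.

Write $g,Q$ for the functions at the root of the tree. The hard function is
$$F=\Gamma+Q+H_J-g,\qquad\Gamma=\tfrac12\|x\|^2+\tfrac{\eta^2}2\big(\|y\|^2+\|w\|^2\big)+\sum_{j=1}^JR_j\big(V(\bar u_j)+V(\bar v_j)-2\big).$$
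It uses $2N(t+1)+16NJ$ real coordinates and ignores any others. A point *hits* a key if the corresponding $\bar u_j$ or $\bar v_j$ is within distance $4$ of it. It hits a center $c$ if $\|y-c\|\le4\eta$.

### 3.2 Key Properties and Proof of the Lower Bound

**Why the centers determine the transfer matrix (Section A.1).** The zero set of $q_U$ lies over the graph of $\Theta$. So, on average over $s$, phase $s$ locates the $s$th column of $\Theta$.

**Lemma 3.3 (Regular matrices).** *A Haar matrix is regular with probability at least $1/2$.*

**Why the transfer matrix is hard to learn (Section A.2).** Let $\mathcal R_r\subset L^2(\mathrm U(m))$ be the closed span of all bounded Borel functions of $r$ products $Uv$ or $U^*v$ with fixed vectors $v$. Output probabilities of quantum matrix-vector algorithms lie in these spaces.

**Lemma 3.4 (Direct product for the transfer matrix).** *There are numerical constants $\zeta,\theta\in(0,1)$ and $N_0$ with the following property. Let $N\ge N_0$ be a power of two, $2N\le m\le N^2$ and $r\le\theta m$. Let $(p_c)$ be a finite family of nonnegative functions in $\mathcal R_r$ with $\sum_cp_c\le1$. Let $\mathcal B_c\subset\mathrm U(N)$ be Borel sets of Frobenius diameter at most $\sqrt{\zeta N}$. Then, for Haar $U$,*
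$$\sum_c\mathbb E\big[p_c(U)\,\mathbf 1\{\Theta(U)\in\mathcal B_c\}\big]\le e^{-7N^2}.$$

**Why the costs accumulate (Section A.3).** The last key of an epoch stays hidden unless all $N$ of its centers are hit. Simulating the gates loses a factor $e^{\mathcal O(N^2)}$, which Lemma 3.4 absorbs. Each epoch therefore costs $\Omega(m)$ queries.

**Lemma 3.5 (Sequential accumulation).** *After at most $T=\lfloor\theta m/4\rfloor M/N$ queries to $F$, the output of a quantum algorithm hits $k'_{\mathrm{root}}$ with probability at most $2^{-N}$.*

**Why stationarity requires the last key (Section A.4).** Every gate enters the reward with a nonnegative coefficient, so it cannot cancel the force toward its own target.

**Lemma 3.6 (Stationarity certification).** *Every point with $\|\nabla F\|\le\eta^3$ hits $k'_{\mathrm{root}}$.*

**Why the tree is regular (Section A.5).** The radii $R_j$ grow fast enough for the derivative bounds to be summable over heights. They grow slowly enough for the gap to stay linear in $M$.

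**Lemma 3.7 (Regularity and initial gap).** *$F$ is $C^\infty$ and belongs to $\mathcal F^{(d)}_\nu(CM,\,Ct^2,\,C)$.*

*Proof of Theorem 3.1.* Put $f(X)=\mu\rho^2F(X/\rho)$ with $\mu\rho\eta^3=2\varepsilon$. By Lemma 3.7, the gap, Hessian bound and Hölder constant of $f$ are at most
$$CM\varepsilon^2/\mu,\qquad C\mu t^2,\qquad C\mu^{\nu-1}\varepsilon^{2-\nu}.$$
Choose small constants $c_1,c_2,c_3$ in this order. Let $\mu=c_1\gamma$, let $M$ be the largest power of two below $c_2M_\varepsilon$, and let
$$t=\big\lfloor c_3\min\{\sqrt\kappa,\ d^\alpha,\ M_\varepsilon^{\alpha/(1-\alpha)}\}\big\rfloor .$$
Then $f$ meets the budgets $\Delta,L_1,L_p$.

Let $N$ be the least power of two satisfying the left inequality of (1). The hypotheses give $t\ge2$ and $N\le M$. They also give
$$2N(t+1)+16NJ\le C\max\{t,\log M\}^{1/\alpha}\le d .$$
By Lemmas 3.5 and 3.6, an algorithm with $T$ queries finds a $2\varepsilon$-stationary point of $f$ with average probability at most $2^{-N}$. Since $T\ge\theta Mt/8$, the quantum bound follows. Remark 2.2 gives the classical one. ∎

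## 4 A Matching Gradient-Only Algorithm

In this section we show that Theorem 3.1 is tight for $\nu\le4$.

**Theorem 4.1 (Preconditioned descent).** *Let $2<\nu\le4$, $M_\varepsilon\ge1$ and $2\le\kappa<\infty$. A deterministic algorithm finds an $\varepsilon$-stationary point of any $f\in\mathcal F^{(d)}_\nu(\Delta,L_1,L_p)$ with*
$$\mathcal O\big(\min\{M_\varepsilon\sqrt\kappa,\ d+M_\varepsilon d^{\alpha}\}\log^2\kappa\big)$$
*gradient queries of finite precision.*

The algorithm takes regularized Newton steps and uses an old Hessian as a preconditioner. Whenever the preconditioner fails, a search in a subspace of dimension at most two finds a large decrease. Hessian reuse follows [DCJ23, ABSZ25], and turning a failed assumption into descent follows [CDHS17]. Controlling the third derivative by the Hessian adapts an idea of Nesterov [Nes21]. The proof is in Appendix B.

If $\Delta=L_1=L_p=1$ and $d^\alpha\le\sqrt\kappa$, then $d^{1-\alpha}\le\varepsilon^{-1/(\nu-1)}\le M_\varepsilon$. The additive $d$ is then absorbed, and the two theorems meet.

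**Corollary 4.2 (Joint complexity).** *Let $2<\nu\le4$ and $\Delta=L_1=L_p=1$. For small $\varepsilon$ and $d\ge C\log^{1/\alpha}(1/\varepsilon)$, the deterministic, randomized and quantum complexities, with or without function values, all equal*
$$\min\Big\{d^{1-\frac2\nu}\varepsilon^{-\frac\nu{\nu-1}},\ \varepsilon^{-\frac{3\nu-2}{2\nu-2}}\Big\}$$
*up to a factor $\mathcal O(\log^2(1/\varepsilon))$.*

## 5 Conclusions and Future Works

We extended the first-order lower bound of [ZSS26] to quantum algorithms and to all dimensions above a polylogarithmic threshold. For smoothness orders up to four, the result is tight up to logarithmic factors. Two cases remain open.

**Orders above four.** For $p\ge4$ our bound is not tight. In dimension $\varepsilon^{-47/3}$, the randomized bound $\varepsilon^{-5/3}$ of [ZWZ+26b] is larger. Our extraction argument needs exactly flat gates, whereas that construction uses polynomial ones.

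**Very low dimension.** Our keys occupy polylogarithmically many coordinates, so the theorem says nothing about constant dimension.

## AI Disclosure

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## References

- [ABSZ25] D. Adil, B. Bullins, A. Sidford, C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. NeurIPS, 2025.
- [ACF+26] B. Augustino et al. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.
- [BBBV97] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput., 1997.
- [CDHS17] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.
- [Chi26] A. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.
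- [DCJ23] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
- [DFM20] J. Don, S. Fehr, C. Majenz. The measure-and-reprogram technique 2.0. CRYPTO, 2020.
- [GW09] R. Goodman, N. Wallach. *Symmetry, Representations, and Invariants.* Springer, 2009.
- [KOV04] S. Kerov, G. Olshanski, A. Vershik. Harmonic analysis on the infinite symmetric group. Invent. Math., 2004.
- [LL23] H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent. JMLR, 2023.
- [Ner02] Yu. Neretin. Hua-type integrals over unitary groups and over projective limits of unitary groups. Duke Math. J., 2002.
- [Nes21] Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. Math. Program., 2021.
- [Ols03] G. Olshanski. The problem of harmonic analysis on the infinite-dimensional unitary group. J. Funct. Anal., 2003.
- [WZZ+26] W. Wu et al. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208.
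- [Zho26] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.
- [ZL23] C. Zhang, T. Li. Quantum lower bounds for finding stationary points of nonconvex functions. ICML, 2023.
- [ZSS26] H. Zhou, M. Sugiyama, T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.
- [ZWZ+26a] H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.
- [ZWZ+26b] H. Zhang et al. Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074.

## A Proofs in Section 3

### A.1 Proof of Lemma 3.3: Regular Matrices

Put $G_{\rm in}=t^{-1/2}(I-U_{22})^{-1}U_{21}$ and $G_{\rm out}=t^{-1/2}[\,I,\ U_{12}(I-U_{22})^{-1}]$. Direct substitution gives
$$\xi_U(x,\Theta x,G_{\rm in}x)=0,\qquad G_{\rm out}\,\xi_U(z)=\Theta x-y .$$
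Multiplying the last $m-N$ rows of $U$ by a common phase preserves Haar measure. Average over this phase and use $U_{21}U_{21}^*=I-U_{22}U_{22}^*$. The resulting sum telescopes:
$$\mathbb E\|(I-U_{22})^{-1}U_{21}\|_F^2=\mathbb E\sum_{k\ge0}\|U_{22}^kU_{21}\|_F^2=m-N .$$
The same holds for $U_{12}(I-U_{22})^{-1}$. So $\|G_{\rm in}\|_F^2+\|G_{\rm out}\|_F^2$ has mean at most $2N$, and it is at most $4N$ with probability at least $1/2$.

On that event, comparing $z_s$ with $(e_s,\Theta e_s,G_{\rm in}e_s)$ gives
$$\sum_s\big(\|\xi_U(z_s)\|^2+\|x_s-e_s\|^2\big)\le5\eta^2N .$$
Now $y_s-\Theta e_s=\Theta(x_s-e_s)-G_{\rm out}\xi_U(z_s)$. Since $\|AB\|_*\le\|A\|_F\|B\|_F$, we get $\|[y_1,\dots,y_N]-\Theta\|_*\le3\sqrt5\,\eta N\le7\eta N$. Rounding the columns adds at most $\eta N$. ∎

### A.2 Proof of Lemma 3.4: Direct Product

#### A.2.1 Useful Facts

We use the Peter–Weyl theorem, Weyl's formulas and the branching rule [GW09]. The irreducible representations $\rho_\lambda$ of $\mathrm U(n)$ are indexed by integer sequences $\lambda_1\ge\dots\ge\lambda_n$. The positive and negative entries form two partitions $\lambda^+$ and $\lambda^-$.

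The multiplicity $\operatorname{mult}(\mu,\lambda)$ of $\rho_\mu$ in the restriction of $\rho_\lambda$ from $\mathrm U(m)$ to $\mathrm U(N)$ is the number of interlacing chains $\mu=\lambda^{(N)}\prec\dots\prec\lambda^{(m)}=\lambda$. Each step of a chain adds boxes to the two partitions, at most one per column.

Let $D=D(\lambda)\le n$ be the total number of diagonal boxes of $\lambda^+$ and $\lambda^-$. Let $(a_i,b_i)_{i\le D}$ be their arm and leg lengths.

Compare the set $\{\lambda_i+n-i\}$ with the window $\{0,\dots,n-1\}$. It has $D$ *particles* $\mathsf x_i$ outside the window and leaves $D$ *holes* $\mathsf y_i$ inside it. A diagonal box of $\lambda^+$ gives a particle at $n+a_i$ and a hole at $n-1-b_i$. A diagonal box of $\lambda^-$ gives a particle at $-1-a_i$ and a hole at $b_i$. Define
$$\mathcal C(\lambda)=\Big|\det\Big[\frac1{\mathsf x_i-\mathsf y_j}\Big]\Big|\in(0,D!],\qquad W(\lambda)=\prod_{i\le D}\frac{(n+a_i)!}{a_i!\,b_i!\,(n-1-b_i)!}.$$

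By Weyl's formula, $\dim\lambda$ is the Vandermonde product of the set divided by that of the window. The distances from a particle to the window have product $(n+a_i)!/a_i!$. The distances from a hole to the rest of the window have product $b_i!(n-1-b_i)!$. Cauchy's determinant formula therefore gives
$$\dim\lambda=\mathcal C(\lambda)\,W(\lambda).\tag4$$

**Lemma A.1 (Few rows).** *Functions in $\mathcal R_r$ have Peter–Weyl components only at those $\lambda$ for which $\lambda^+$ and $\lambda^-$ have at most $r$ rows.*

*Proof.* Trigonometric polynomials are dense in $L^2$ of any finite Borel measure on Euclidean space. It thus suffices to treat the exponential of a real-linear form in the $r$ products. Since $\langle\xi,U^*v\rangle=\langle U\xi,v\rangle$, such a function depends only on the action of $U$ on $r$ fixed vectors. It is therefore right-invariant under a conjugate of $\mathrm U(m-r)$. Each $\rho_\lambda$ that occurs then contains the trivial representation of $\mathrm U(m-r)$. Each of the $r$ branching steps adds at most one row to each partition. ∎

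#### A.2.2 The Spectrum of the Transfer Matrix

Let $\mu$ index a representation of $\mathrm U(N)$ and $\lambda$ one of $\mathrm U(m)$. The fraction of the $L^2$ mass of $\rho_\mu(\Theta(U))$ in component $\lambda$ is
$$P(\mu,\lambda)=\frac1{\dim\mu}\sum_{i,j}\big\|\operatorname{Proj}_\lambda\rho_\mu(\Theta)_{ij}\big\|_{L^2}^2 .$$

**Lemma A.2 (Conservation of diagonal boxes).**
$$P(\mu,\lambda)=\mathbf 1\{D(\lambda)=D(\mu)\}\ \operatorname{mult}(\mu,\lambda)\ \frac{\mathcal C(\lambda)\,W(\mu)}{\mathcal C(\mu)\,W(\lambda)}.$$

*Proof.* **Step 1: A character integral.** For $s>0$ and Haar $U\in\mathrm U(n)$, let $I_\lambda(s)=\mathbb E[|\det(I-U)|^{2s}\operatorname{tr}\rho_\lambda(U)]$. Weyl's integration and character formulas give $I_\lambda(s)=\det[\widehat w(\lambda_i-i+j)]_{i,j\le n}$, where $\widehat w$ denotes the Fourier coefficients of $|1-e^{i\varphi}|^{2s}$.

Since $\log|1-e^{i\varphi}|^2=-\sum_{l\ne0}e^{il\varphi}/|l|$, we have $\widehat w(0)=1+O(s^2)$ and $\widehat w(l)=-s/|l|+O(s^2)$ for $l\ne0$. Factor $s$ out of each particle row and let $s\to0$. The other rows tend to coordinate vectors, which leaves the minor on particles and holes. In each particle row, $\mathsf x_i-\mathsf y_j$ has constant sign. Hence
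$$I_\lambda(s)=\pm\,\mathcal C(\lambda)\,s^{D(\lambda)}+O(s^{D(\lambda)+1}).\tag5$$

**Step 2: Factorization.** Embed $\mathrm U(N)$ in the upper left corner of $\mathrm U(m)$ and write $U=\Theta Z$. For $\mathsf h\in\mathrm U(N)$, replacing $U$ by $\mathsf hU$ replaces $\Theta$ by $\mathsf h\Theta$ and fixes $Z$. So $\Theta$ is Haar and independent of $Z$. Also $Z_{22}=U_{22}$, and the Schur complement formula gives $\det(I-U)=\det(I-\Theta)\det(I-Z_{22})$.

Let $E_\mu$ be the $\mu$-isotypic projector in $\rho_\lambda$. Schur's lemma and independence yield
$$\frac{I_\lambda(s)}{\dim\lambda}\,\mathrm{Id}=\Big(\sum_\mu\frac{I_\mu(s)}{\dim\mu}E_\mu\Big)\ \mathbb E\big[|\det(I-Z_{22})|^{2s}\rho_\lambda(Z)\big].$$
By (5), the first factor on the right is invertible for small $s>0$. Letting $s\to0$ gives
$$\mathbb E\rho_\lambda(Z)=\sum_\mu c_{\lambda\mu}E_\mu,\qquad c_{\lambda\mu}=\lim_{s\to0}\frac{I_\lambda(s)\dim\mu}{I_\mu(s)\dim\lambda},$$
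and the limit is finite whenever $E_\mu\ne0$. By (4) and (5), $|c_{\lambda\mu}|=W(\mu)/W(\lambda)$ if $D(\lambda)=D(\mu)$, and $c_{\lambda\mu}=0$ otherwise.

**Step 3: Projection.** We have $\mathbb E[\rho_\lambda(U)\mid\Theta]=\rho_\lambda(\Theta)\sum_\mu c_{\lambda\mu}E_\mu$. By Schur orthogonality,
$$\|\operatorname{Proj}_\lambda\rho_\mu(\Theta)_{ij}\|^2=\dim\lambda\,\big\|\mathbb E[\overline{\rho_\mu(\Theta)_{ij}}\,\rho_\lambda(U)]\big\|_F^2=\frac{\dim\lambda}{(\dim\mu)^2}\operatorname{mult}(\mu,\lambda)|c_{\lambda\mu}|^2 .$$
Sum over $i,j$, divide by $\dim\mu$, and apply (4). ∎

**Lemma A.3 (Mass on few rows).** *Let $r\le\theta m$ and $D=D(\mu)$. The sum $\tau_\mu$ of $P(\mu,\lambda)$ over the $\lambda$ of Lemma A.1 satisfies*
$$\tau_\mu\le D!\ W(\mu)\ (m2^N)^D\ \theta^{D(D-2)/4}.$$

*Proof.* Put $L=m-N$. Only $\lambda$ with $D(\lambda)=D$ contribute, so no chain from $\mu$ to $\lambda$ creates a diagonal box. Write $(a_i,b_i)$ and $(a_i',b_i')$ for the corresponding arms and legs of $\mu$ and $\lambda$.

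A chain is determined by the trajectories of its arms and legs. Arms are nondecreasing, and each leg grows by $0$ or $1$ per step. Therefore
$$\operatorname{mult}(\mu,\lambda)\le\prod_i\binom{a_i'-a_i+L-1}{L-1}\binom L{b_i'-b_i}.$$
By (4), $\mathcal C(\lambda)/\mathcal C(\mu)\le D!\,W(\mu)$. We bound the rest of Lemma A.2 by summing over each arm and leg independently.

Use $\frac{a'!(m-1)!}{(m+a')!}=\int_0^1s^{a'}(1-s)^{m-1}ds$ and the negative binomial series. The sum over one arm is
$$\sum_{a'\ge a}\binom{a'-a+L-1}{L-1}\frac{(N+a)!}{a!}\,\frac{a'!}{(m+a')!}=\frac{(N-1)!}{(m-1)!}.$$
Multiplying by the factor of the corresponding leg gives
$$\frac{(N-1)!}{(m-1)!}\binom L{b'-b}\frac{b'!\,(m-1-b')!}{b!\,(N-1-b)!}=\binom{N-1}b\binom L{b'-b}\Big/\binom{m-1}{b'}.$$
This is the probability that a random $b'$-subset of $m-1$ items contains exactly $b$ of $N-1$ marked items. Since $b'\le r-1$, it is at most $2^N\theta^b$. There are at most $m$ values of $b'$.

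Finally, the legs of $\mu^+$ are distinct, and so are those of $\mu^-$. Hence $\sum_ib_i\ge D(D-2)/4$. ∎

#### A.2.3 Proof of Lemma 3.4

Let $K$ be a large integer, $\zeta=1/K$ and $k=KN^2$. On $\mathrm U(N)$ define
$$\mathcal K(\mathsf g)=\Big(1-\frac{\|\mathsf g-I\|_F^2}{4N}\Big)^k=\Big(\frac{2N+\operatorname{tr}\mathsf g+\overline{\operatorname{tr}\mathsf g}}{4N}\Big)^k\ge0 .$$
This is a normalized character. So $\mathcal K=\sum_\mu\varpi_\mu\operatorname{tr}\rho_\mu/\dim\mu$ for a probability vector $\varpi$ supported on $\sum_i|\mu_i|\le k$. Orthogonality of characters gives $\varpi_\mu\le(\dim\mu)^2\,\mathbb E\mathcal K$.

Discard empty sets $\mathcal B_c$ and pick $\mathsf g_c\in\mathcal B_c$. For $\Theta\in\mathcal B_c$ we have $\mathcal K(\mathsf g_c^{-1}\Theta)\ge e^{-N^2}$. The quantity in the lemma is thus at most
$$e^{N^2}\sum_\mu\varpi_\mu\,\frac{|\mathbb E\operatorname{tr}[Y_\mu(U)\rho_\mu(\Theta)]|}{\dim\mu},\qquad Y_\mu=\sum_cp_c\,\rho_\mu(\mathsf g_c^{-1}).$$
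Here $\|Y_\mu\|\le1$, and the entries of $Y_\mu$ and their conjugates lie in $\mathcal R_r$. By Lemma A.1 and Cauchy–Schwarz, the fraction is at most $\sqrt{\tau_\mu}\le1$. It remains to show that $\sum_\mu\varpi_\mu\sqrt{\tau_\mu}\le e^{-8N^2}$.

We need two estimates. First, $\binom{N+a}N\le K^N(1-1/K)^{-a}$ and $\sum_ia_i\le k$ give
$$W(\mu)=\prod_iN\binom{N+a_i}N\binom{N-1}{b_i}\le(4K)^{ND(\mu)}e^{2N^2}.\tag6$$

Second, suppose $\|\mathsf g-I\|_F^2\le N/\sqrt K$. Then at least $N/4$ of the first $N/2$ columns of $\mathsf g$ are within $2K^{-1/4}$ of those of $I$. Given the earlier columns, each of the first $N/2$ is uniform on a sphere of dimension at least $N$. Fact 2.4 yields
$$\mathbb E\mathcal K\le2^N(2K^{-1/4})^{N^2/4}+e^{-\sqrt KN^2/4}\le C^{N^2}K^{-N^2/16},\tag7$$
with $C$ independent of $K$.

**Case $D(\mu)\le N/64$.** There are at most $(2k+1)^N$ such $\mu$. By (4), (6) and (7), for $N$ large in terms of $K$, their total weight is at most
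$$(2k+1)^N(N!)^2(4K)^{N^2/32}e^{4N^2}\,\mathbb E\mathcal K\le (C')^{N^2}K^{-N^2/32},$$
with $C'$ independent of $K$. Fix $K$ so that this is at most $\frac12e^{-8N^2}$.

**Case $D(\mu)>N/64$.** For large $N$, Lemma A.3, (6) and $m\le N^2$ give $\tau_\mu\le(CK)^{N^2}\theta^{N^2/2^{15}}$. Fix $\theta$ so that $\sqrt{\tau_\mu}\le\frac12e^{-8N^2}$. Adding the two cases proves the lemma. ∎

### A.3 Proof of Lemma 3.5: Sequential Accumulation

Call the keys and centers *secrets*, and order them recursively. The list of a leaf is its center. The list of an internal node $a$ is
$$\text{list}(a0),\ \ k_a,\ \ \text{list}(a1),\ \ k_a'.$$
The gates of $k_a$ are $\chi_a$ and $\Lambda_a$. The gate of $k_a'$, or of the center of a leaf $a$, is $\omega_a$. To *delete* a secret is to replace its gates by zero everywhere in $F$. Let $F^\sigma$ be obtained by deleting $\sigma$ and all later secrets.

In (3), the forcing toward a key vanishes when its own gates and the gate of its immediate predecessor vanish. Every leaf except the first is immediately preceded by a key $k_a$ and lies below $a1$. Everything below $a1$ is multiplied by $\chi_a$. These observations give two properties.

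1. $F^\sigma$ does not depend on keys after $\sigma$, or on the matrices of epochs that begin after $\sigma$.
2. Deleting $\sigma$ and any set of later secrets gives a function that agrees with $F^\sigma$ near every point that hits no key after $\sigma$.

Below, $\|\cdot\|_{L^2}$ is the root mean square over the random instance. There are fewer than $2M$ keys, and $M\le2^N$. By Fact 2.4, a state independent of a set of keys hits that set with $L^2$ amplitude at most
$$\delta_0=(2M2^{-\ell})^{1/2}\le2^{-3N}.$$
Put $T_0=\lfloor\theta m/4\rfloor$, and let $\sigma_e$ be the last key of epoch $e$.

**Proposition A.4 (One epoch).** *Start from a state that depends only on data preceding epoch $e$. Let $\psi$ be the state after $T'\le T_0$ queries to $F^{\sigma_e}$, and let $\Pi$ project onto points hitting $\sigma_e$. Then $\|\Pi\psi\|_{L^2}\le2^{-N}$.*

*Proof.* **Step 1: Every center is needed.** For $S\subseteq[N]$, let $\psi_S$ be the final state when the centers of epoch $e$ outside $S$ are also deleted. Thus $\psi=\psi_{[N]}$.

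If $S\ne[N]$, let $\sigma$ be the first deleted center. The run with $F^\sigma$ is independent of all later keys, including $\sigma_e$. Properties 1 and 2 and Fact 2.3 give $\|\Pi\psi_S\|_{L^2}\le(2T_0+1)\delta_0$. Hence
$$\|\Pi\psi\|_{L^2}\le\Big\|\sum_S(-1)^{N-|S|}\psi_S\Big\|_{L^2}+2^N(2T_0+1)\delta_0.\tag8$$

**Step 2: Expand by activation times.** Fix all data except the matrix $U$ of epoch $e$. Treat its centers $\mathbf c\in\mathcal N^N$ as free parameters. For $\mathbf i\in[T'+1]^N$, let $\psi^{\mathbf i}(U,\mathbf c)$ be the final state when gate $s$ is present exactly in calls $i_s,\dots,T'$. Telescoping in each coordinate gives
$$\sum_S(-1)^{N-|S|}\psi_S=\sum_{\mathbf i\in[T']^N}\varphi^{\mathbf i},\qquad\varphi^{\mathbf i}=\sum_{\mathbf b\in\{0,1\}^N}(-1)^{|\mathbf b|}\psi^{\mathbf i+\mathbf b}.$$

Fix $\mathbf i$ and put $I_i=\{s:i_s=i\}$. The bit $b_s$ affects only call $i_s$. So $\varphi^{\mathbf i}$ is obtained by replacing each call $i$ with a signed sum $\widetilde O_i$ of $2^{|I_i|}$ oracles. This operator depends only on centers with $i_s\le i$. It vanishes on every query point that misses some $c_s$ with $s\in I_i$.

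By a volume bound, a point hits at most $9^{2N}$ elements of $\mathcal N$. Thus, for every fixed vector $\Psi$,
$$\sum_{(c_s)_{s\in I_i}}\|\widetilde O_i\Psi\|^2\le(4\cdot9^{2N})^{|I_i|}\|\Psi\|^2 .$$
Applying this from the last call to the first gives, for every $U$,
$$\sum_{\mathbf c}\|\varphi^{\mathbf i}(U,\mathbf c)\|^2\le(4\cdot9^{2N})^N\le e^{5N^2}.$$

**Step 3: Apply the direct-product bound.** Set $p_{\mathbf c}(U)=e^{-5N^2}\|\varphi^{\mathbf i}(U,\mathbf c)\|^2$. The function $q_U$ has the form $\frac12\|v\|^2+\frac12\|v'\|^2-\operatorname{Re}\langle v',Uv\rangle$. So for fixed $\mathbf c$, the response at a query point depends on $U$ only through two products, $Uv$ and $U^*v'$. Expanding the squared norm over pairs of query sequences shows that $p_{\mathbf c}\in\mathcal R_{4T_0}$.

Let $\mathcal B_{\mathbf c}$ be the set of unitaries within nuclear distance $8\eta N$ of $[c_1,\dots,c_N]$. Unitaries satisfy $\|\Theta-\Theta'\|_F^2\le2\|\Theta-\Theta'\|_*$, so $\mathcal B_{\mathbf c}$ has squared diameter at most $32\eta N=\zeta N$. Lemmas 3.3 and 3.4 and condition (2) give
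$$\mathbb E\big[\|\varphi^{\mathbf i}(U,\mathbf c(U))\|^2\ \big|\ U\text{ regular}\big]\le2e^{5N^2}e^{-7N^2}.$$
The right side of (8) is therefore at most $\sqrt2\,T_0^Ne^{-N^2}+(2T_0+1)2^{-2N}$. Since $T_0\le N^2$ and $N$ is large, this is at most $2^{-N}$. ∎

*Proof of Lemma 3.5.* Split the $T$ calls into $M/N$ blocks of length $T_0$, and answer block $e$ with $F^{\sigma_e}$. By property 1, the state entering block $e$ depends only on earlier data.

Throughout block $e$, the $L^2$ amplitude of hitting $\sigma_e$ or a later key is at most $2^{-N}+\delta_0\le2^{1-N}$. By property 2, $F=F^{\sigma_e}$ near all other points. Fact 2.3 shows that the true final state hits $k'_{\rm root}$ with $L^2$ amplitude at most $(2T+1)2^{1-N}$. By (1) and $T\le Mt$, its square is at most $2^{-N}$. ∎

### A.4 Proof of Lemma 3.6: Stationarity Certification

Fix a point with $\|\nabla F\|\le\eta^3$.

**Step 1: The quadratic terms are small.** We have $\|\nabla_zg\|\le B_0$. At height one this follows from (3) and $R_1\le7/2$. Higher up, $\nabla_zg_a$ is a convex combination of the children's gradients.

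The function $Q$ is nondecreasing along rays in $z$, and
$$\eta^2\|z\|^2+\langle z,\nabla_zQ\rangle\le(B_0+1)\|z\|.$$
Thus $\|z\|\le A_0<N$, and $\pi$ is the identity near $z$. Consequently $2Q=\langle z,\nabla_zQ\rangle\le(B_0+1)A_0$.

Freeze this $z$ and regard $Q$ as a nonnegative function of $u=(u_j)$. Each $q_U(z)$ is at most $2t^2A_0^2$. By (9) below, the Hessian in $u$ is at most $Ct^2/N^2$ everywhere. A nonnegative function with Hessian at most $L$ satisfies $\|\nabla Q\|^2\le2LQ$. Hence $\|\nabla_uQ\|\le Ct/N\le1/4$.

**Step 2: Exposed nodes.** Call a node $a$ *exposed* if every proper ancestor $b$ selects it. This means that $\chi_b=0$ when $a$ is in the subtree of $b0$, and $\chi_b=1$ when $a$ is in the subtree of $b1$.

Note that $\chi_b>0$ implies $\Lambda_b=1$. If $a$ is exposed and the variables above its height are frozen, then (3) gives
$$g=g_a+\lambda\omega_a+\text{const},\qquad\lambda\ge0 .$$
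We show by induction on height that every exposed node has $\omega_a=1$. The root is exposed, so this proves the lemma.

**Leaves.** For an exposed leaf, $\nabla_zF=\nabla\mathcal E_{U,s}(z)-\lambda\nabla_z\omega_a$. Suppose $\|y-c_s\|>2\eta$. The vector $-\nabla_y\omega_a$ is a nonnegative multiple of $y-c_s$, and $\langle y-y_s,y-c_s\rangle\ge0$. Strong convexity gives $\langle z-z_s,\nabla_zF\rangle\ge\eta^2\|z-z_s\|^2$. Since $\|z-z_s\|>\eta$, we get $\|\nabla F\|>\eta^3$, a contradiction.

**Internal nodes.** If $\chi_a=0$, then $a0$ is exposed and $\omega_{a0}=1$. Otherwise $\Lambda_a=1$. In both cases the last bracket of (3) equals one.

The expression (3) is nondecreasing in $\Lambda_a$. It is also nondecreasing in $\chi_a$, because $g_{a0}\le H_{j-1}$. Hence
$$\nabla_{u_j}(\Gamma-g)=\nabla V(\bar u_j-k_a)+\lambda'(\bar u_j-k_a),\qquad\lambda'\ge0 .$$
If $\|\bar u_j-k_a\|\ge1$, this has norm at least $1/\sqrt2>1/4+\eta^3$, which is impossible. So $\chi_a=1$, the child $a1$ is exposed, and $\omega_{a1}=1$.

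Now $\nabla_{v_j}F$ equals $\nabla V(\bar v_j-k_a')$ plus a nonnegative multiple of $\bar v_j-k'_a$. The same argument gives $\|\bar v_j-k_a'\|<1$, so $\omega_a=1$. ∎

### A.5 Proof of Lemma 3.7: Regularity and Initial Gap

Since $\sum_jR_j2^{-j}\le10$, we have $H_j\le C2^j$. Thus $F\ge0$ and $F(0)\le H_J\le CM$.

The maps $\chi$, $\Phi_k$ and $\pi_1$ have dimension-free derivative bounds of every order. So does $\Gamma$ from order two on.

**The reward.** Let $G_{j,k}$ be the supremum of $\|\nabla^kg_a\|$ over nodes of height $j$ for $k\ge1$, and let $G_{j,0}=H_j$. Apply Leibniz's rule to (3) and use $R_j\le3R_{j-1}$. The terms in which all derivatives fall on $g_{a0}$ or $g_{a1}$ form a convex combination. Therefore
$$G_{j,k}\le G_{j-1,k}+C_k\sum_{i=1}^kR_j^{-i}G_{j-1,k-i}+C_kR_j^{1-k}.$$
Since $R_j\ge(3/2)^j$, we first get $G_{j,1}\le C(4/3)^j$. By induction on $k\ge2$, the increment at height $j$ is at most $C_k(8/9)^j$. Hence $\|\nabla^kg\|\le C_k$ for all $k\ge2$.

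**The switched quadratics.** The recursion for $Q_a$ gives the same inequality without its last term. Moreover $\sum_{j>h}N/R_j\le2$. Induction on $k$ shows that, for any $B>0$,
$$\|\nabla^iQ_a\|\le BN^{-i}\ \text{ for all }i\le k\text{ at height }h\quad\Longrightarrow\quad\|\nabla^kQ\|\le C_kBN^{-k}.\tag9$$
This also holds with $z$ frozen and derivatives taken only in $u$.

Since $q_U\circ\pi=N^2(q_U\circ\pi_1)(\cdot/N)$, we may take $B=C_kt^2N^2$. Thus $\|\nabla^kQ\|\le C_kt^2N^{2-k}$, and in particular $\|\nabla^2F\|\le Ct^2$.

Interpolate between orders $p$ and $p+1$, separately for $Q$ and for $F-Q$. The Hölder constant of $\nabla^pF$ is then at most $C(1+t^2N^{2-\nu})$, which is bounded by (1). ∎

## B Proof of Theorem 4.1

Rescale so that $L_p=1$ and $\varepsilon=15$. The gap becomes $\mathcal O(M_\varepsilon)$, and $\|\nabla^2f\|\le L$ with $2\le L=\mathcal O(\kappa)$.

Let $P_x$ be the degree-$p$ Taylor polynomial of $f(x+\cdot)-f(x)$. Its error at $h$ is at most $\|h\|^\nu$ in value and $\|h\|^{\nu-2}$ in Hessian. Let $T_x=\nabla^3P_x$, which is zero if $p=2$. We first assume exact Hessian-vector products and remove this assumption at the end.

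**Subspace tests.** Let $\dim W\le3$. By [ZSS26, Corollary A.8], $\mathcal O(1)$ gradient queries give a polynomial within $2\rho^\nu$ of $f(x+\cdot)-f(x)$ on the ball of radius $\rho$ in $W$. We say that $\mathsf{Test}(x,\rho,W)$ *fires* if the minimum of this polynomial on the ball is at most $-3\rho^\nu$. Its minimizer then lowers $f$ by at least $\rho^\nu$.

Put $A_{x,\rho}=\nabla^2f(x)+13\rho^{\nu-2}I$ and $\|h\|_{x,\rho}^2=h^\top A_{x,\rho}h$.

**Lemma B.1.** *If the test does not fire, then $P_x\ge-6\rho^\nu$ on that ball. Moreover, for vectors in $W$,*
$$\|h\|_{x,\rho}^2\ge\rho^{\nu-2}\|h\|^2,\qquad|T_x[h_1,h_2,h_3]|\le C\rho^{-\nu/2}\prod_{i=1}^3\|h_i\|_{x,\rho}.$$

*Proof.* The first claim adds the two approximation errors. Averaging it over $\pm h$ with $\|h\|=\rho$ gives the second.

If $\|h\|_{x,\rho}^2\le\rho^\nu$, then $\|h\|\le\rho$, and the even part of $P_x(h)$ is at most $\rho^\nu/2$. The odd part $o(h)$ therefore satisfies $|o(h)|\le7\rho^\nu$. Since $T_x[h,h,h]=8(o(h)-2o(h/2))$, polarization gives the last claim. ∎

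**One step.** We show that $\mathcal O(\log L)$ linear solves with $A=A_{x,1}$ give either a stationary point or a move of length at most one that lowers $f$ by a constant. Write $\|\cdot\|_A=\|\cdot\|_{x,1}$. If $\|\nabla f(x)\|\ge L+1$, a unit gradient step suffices.

Otherwise let $r(h)=\nabla f(x+h)+13h$. Choose a small constant $c_0$, and then $\delta=c/L$ with $c$ small. Starting from $h_{-1}=h_0=0$, find $d_k$ with $\|Ad_k+r(h_k)\|\le\delta$ and set $h_{k+1}=h_k+d_k$. After each solve, run $\mathsf{Test}(x,1,\operatorname{span}\{h_{k-1},h_k,h_{k+1}\})$. If a test fires, the step is complete. Assume that none does.

*Case $\|d_0\|_A\ge c_0$.* Move along $d_0$ by $A$-length $c_1$. By Lemma B.1, $f$ changes by at most
$$-c_1(c_0-\delta)+\tfrac12c_1^2+Cc_1^3+c_1^\nu .$$
This is at most $-c_0c_1/2$ for a small constant $c_1$.

*Case $\|d_0\|_A<c_0$.* Integrate the Hessian from $h_{k-1}$ to $h_k$ and pair with $d_k$. While the iterates have $A$-norm at most $3c_0$, Lemma B.1 gives
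$$\|d_k\|_A\le2\delta+\big(Cc_0+(3c_0)^{\nu-2}\big)\|d_{k-1}\|_A\le2\delta+\tfrac12\|d_{k-1}\|_A .$$
So $\|d_k\|_A\le2^{-k}c_0+4\delta$, and $\|h_k\|_A\le3c_0$ persists for $k=\mathcal O(\log L)$. At the end, $\|r(h_k)\|\le(L+13)\|d_k\|+\delta\le1$. Hence $\|\nabla f(x+h_k)\|\le15$.

**Linear solves.** Let $t\ge1$, and let $B$ be a known preconditioner with $I\preceq B\preceq\mathcal O(L)I$. Run $\mathcal O(t\log L)$ Lanczos steps on $B^{-1/2}AB^{-1/2}$.

Suppose its compression to the Krylov space has spectrum in $[\frac1{40t^2},20]$. The right-hand side has norm $\mathcal O(L)$, so the Chebyshev residual polynomial gives accuracy $\delta$. Otherwise we obtain a *witness* $v$ with
$$\frac{v^\top Av}{v^\top Bv}\notin\Big[\frac1{40t^2},\,20\Big].$$
A step thus costs $\mathcal O(t\log^2L)$ queries.

**The dimension-free bound.** Take $B=LI$ and $t=\sqrt L$. A witness then has $v^\top Av<\|v\|^2$, so $\mathsf{Test}(x,1,\operatorname{span}\{v\})$ fires. There are $\mathcal O(M_\varepsilon)$ steps, which gives the first bound.

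**The dimension-dependent bound.** We may assume $d^\alpha\le\sqrt\kappa$. Put $S=\lceil d^{2/\nu}\rceil$, $R=KS$ for a large constant $K$, and $t^2=R^{\nu-2}$.

A *stage* begins at a point $x_0$ by computing $B=A_{x_0,R}$ with $\mathcal O(d)$ queries. It runs the test of radius $R$ along the lowest eigenvector. If this test fires, the stage ends. Otherwise $B\succeq t^2I$, and the stage takes up to $S$ steps.

If a witness $v$ appears at $x=x_0+u$, where $\|u\|\le S$, run
$$\mathsf{Test}(x,1,\operatorname{span}\{v\}),\qquad\mathsf{Test}(x_0,2S,\operatorname{span}\{u\}),\qquad\mathsf{Test}(x_0,R,\operatorname{span}\{u,v\}).$$
Suppose that none fires. Since $f(x)\le f(x_0)$, we have $P_{x_0}(u)\le S^\nu$. The second test gives
$$u^\top\nabla^2f(x_0)u=10P_{x_0}(u)-16P_{x_0}(u/2)-P_{x_0}(2u)\le CS^\nu .$$
Thus $\|u\|_{x_0,R}\le CR^{\nu/2}/K$. For large $K$, the third test gives $|T_{x_0}[u,v,v]|\le\frac12v^\top Bv$, and so
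$$\tfrac12v^\top Bv-14t^2\|v\|^2\le v^\top\nabla^2f(x)v\le\tfrac32v^\top Bv .$$
The first test gives $v^\top Av\ge\|v\|^2$. Together these place $v^\top Av/v^\top Bv$ in $[\frac1{30t^2},15]$, which contradicts the choice of $v$.

So some test fires. If it is the first, the step is complete. Otherwise we have a point of value at most $f(x_0)-S^\nu$, and a new stage starts there.

Every stage except the last lowers $f$ by $\Omega(S)$. Each costs $\mathcal O(d+St\log^2L)=\mathcal O(d\log^2L)$ queries. There are $\mathcal O(1+M_\varepsilon/S)$ stages, which gives the second bound.

**Finite differences.** For a unit vector $v$, the quotient $(\nabla f(x+sv)-\nabla f(x-sv))/(2s)$ is within $s^{\nu-2}$ of $\nabla^2f(x)v$. Two queries therefore give a product to any prescribed accuracy.

The Lanczos vectors are orthonormal. After each answer is symmetrized against the earlier ones, the answers are exact products of a symmetric matrix arbitrarily close to the true one. The reconstruction in [ZSS26, Corollary A.8] tolerates small errors in the gradients. Small errors change the thresholds above by arbitrarily small factors, which the gap between the two spectral intervals and the choice of constants absorb. All queries stay in a bounded region, so a precision fixed in advance suffices. ∎
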